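# Logarithmic Regret for Budget-Constrained Bandits: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cayci, Eryilmaz and Srikant showed that a bandit with correlated, heavy-tailed and possibly negative costs and rewards admits $O(\log B)$ regret under a budget $B$, given moments of order $2+\gamma$. We give a short proof of this theorem for their algorithm, assuming only finite variances. A single concave potential replaces the renewal theory and the martingale moment inequalities of the original proof. The remaining tools are Jensen's and Chebyshev's inequalities. The same approach gives their bounds for bounded and Gaussian arms. Three details of the printed statements need correction, as we show by counterexample.

## 1 Introduction

In a budget-constrained bandit problem, every pull consumes a random amount of a resource, and play ends when the resource runs out. The number of pulls is therefore random and depends on the policy. If costs are unbounded, the last pull may far exceed the budget. If they can be negative, the remaining budget is not even monotone.

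Cayci, Eryilmaz and Srikant (2020a), henceforth CES, proved that logarithmic regret survives these difficulties. Their main result, Theorem 2 of their paper, treats heavy-tailed arms with a median-based algorithm, UCB-M1. Their Theorem 1 treats bounded and Gaussian arms with its sample-mean counterpart, UCB-B1. The proof of the main result uses the overshoot theorem of Lalley and Lorden (1986), Lorden's inequality, the $L^p$ inequalities of Doob and Burkholder, and a median theorem of Minsker (2015). In this paper, we prove it without any of these.

### 1.1 Main Contributions

1. **A potential for the remaining budget:** One tangent-line inequality bounds both the overshoot and the expected number of pulls, for every policy (Section 3). No tail bound for the stopping time is needed.

2. **The main theorem under finite variance:** We prove the regret bound for UCB-M1 with $\gamma=0$ (Section 4.3). The complete argument consists of Section 4.1 and Appendices A, B and D.

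3. **The sub-Gaussian case, and corrections:** We recover the bounds for UCB-B1 with constants no larger than those of CES (Section 4.2). Where our statements depart from the printed ones, we prove that the printed version fails (Section 5).

### 1.2 Related Work

For costs in $[0,1]$, regret decompositions based on Wald's identity appear in Xia et al. (2015) and Flajolet and Jaillet (2015). From the latter we take the idea of counting pulls up to the stopping time $N$ and using $\mathbb E\log N\le\log\mathbb EN$. CES instead pass to a deterministic horizon, as do the later analyses of Cayci et al. (2020b) and Heyden et al. (2023). The first of these also relies on the Lalley–Lorden theorem.

Lorden (1970) bounded the overshoot of an i.i.d. walk under a second-moment condition. Yavas (2026) bounds submartingale overshoots through the mean excess of the increments, which is unbounded for Pareto tails. Our potential adapts the variable-drift method of Karp et al. (1988), surveyed by Kötzing (2024). We do not know of an earlier use of it for this problem.

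The statistical ingredients are standard. Median-of-means estimation goes back to Nemirovsky and Yudin (1983), and was used for bandits by Bubeck et al. (2013). Studying a ratio through the variable $R-rX$ is Fieller's (1954) device. The slack parameter in Appendix C follows Lattimore and Szepesvári (2020, Chapter 8). Both algorithms are due to CES.

## 2 System Setup

There are $K$ arms. Each pull of arm $k$ returns an independent copy of a cost–reward pair $(X_k,R_k)$, whose coordinates may be correlated and may be negative. A policy $\pi$ chooses the arm $I_{n+1}$ from the observations of the first $n$ stages. Let $S_n$ be the total cost of these stages, and $T_k(n)$ the number of them in which arm $k$ is pulled.

For a budget $B>0$, let $N=\inf\{n:S_n>B\}$, and let $\mathtt{REW}_\pi(B)$ be the sum of the first $N$ rewards. The regret is
$$Reg_\pi(B)=\sup_{\pi'}\mathbb E[\mathtt{REW}_{\pi'}(B)]-\mathbb E[\mathtt{REW}_\pi(B)].$$
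For the analysis, policies keep running after stage $N$. Each arm's samples are drawn in advance, so its first $s$ samples are i.i.d. for every fixed $s$. The notation $O(1)$ refers to $B\to\infty$ on a fixed instance.

Write
$$\mu_k=\mathbb EX_k,\quad r_k=\frac{\mathbb ER_k}{\mu_k},\quad r^*=\max_k r_k,\quad \Delta_k=r^*-r_k,\quad d_k=\Delta_k\mu_k,$$
and $\mu_*=\min_k\mu_k$. The second-order quantities are
$$v_k=\operatorname{Var}X_k,\qquad \omega_k=\frac{\operatorname{Cov}(X_k,R_k)}{v_k},\qquad V_k=\operatorname{Var}(R_k-\omega_kX_k),$$
$$\sigma_k^2=V_k+(r^*-\omega_k)^2v_k,$$
with $\omega_k=0$ if $v_k=0$. The following holds throughout.

**Assumption 1.** For every $k$, both $X_k$ and $R_k$ have finite variance, $\mu_k>0$, and $r_k\ge\max\{0,\omega_k\}$.

These conditions are all present in CES. The variances are inputs to their algorithms, and they assume $\mu_k>0$ and $\omega_k\le r_k$ explicitly. Nonnegative mean rewards are required by their Proposition 2 and by their estimators, which are clipped at zero.

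## 3 Approximation of the Oracle

Our first result says that every policy spends $B+O(1)$ in expectation. Regret is therefore a weighted count of suboptimal pulls, up to a constant.

**Proposition 1 (Expected Expenditure).** Let $H=\sum_k\mathbb E[(X_k^+)^2]/\mu_k$. For every policy and every $B>0$,
$$B\le\sum_k\mu_k\,\mathbb ET_k(N)\le B+2H,\tag{1}$$
$$\Big|Reg_\pi(B)-\sum_kd_k\,\mathbb ET_k(N)\Big|\le 2r^*H.\tag{2}$$

*Proof.* See Appendix A, which constructs the potential. ∎

This removes the budget from the rest of the analysis.

**Proposition 2 (From Excess Pulls to Regret).** Fix $\alpha>0$ and a policy that does not depend on $B$. Suppose that for each suboptimal arm $k$ there is $A_k\ge0$ such that
$$W_k=\#\{n\ge1:\ I_{n+1}=k,\ T_k(n)>A_k\alpha\log n\}$$
has finite mean. Then
$$Reg_\pi(B)\le\alpha\log\Big(\frac{2B}{\mu_*}\Big)\sum_{k:\Delta_k>0}A_kd_k+O(1).$$

*Proof.* See Appendix B. ∎

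## 4 Regret Bounds for Known Second-Order Moments

### 4.1 Preliminaries: The Index

Fix an arm and drop its subscript. Suppose it has $s$ samples after stage $n$, and put
$$\ell=\alpha\log n,\qquad t=\ell/s.$$
Both algorithms compute estimates $\hat x$ of $\mu$ and $\hat r$ of $r$, together with radii $\epsilon$ and $\eta$. They then pull an arm with the largest index
$$U=\hat r+\kappa\,\frac{\epsilon+(\hat r-\omega)\eta}{\hat x}.$$
This formula applies when the estimates exist, $\hat x>0$, and the *stability test*
$$\eta<\rho\theta,\qquad \rho=\frac{0.28}{1.28}=\frac7{32},$$
is passed. Otherwise $U=\infty$. CES write the test with $\theta=\mu$, while an implementation would use $\theta=\hat x$. Our proofs cover both readings.

The rate estimates are built from clipped ratios. For a set of samples with averages $\bar X$ and $\bar R$, the clipped ratio is $\tilde r=\bar R^+/\max\{\bar X,b\}$, where $0<b\le\mu_*/2$ is given.

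Define
$$D=R-rX,\qquad \tau=\sqrt V+(r-\omega)\sqrt v,\qquad w=\epsilon+(r-\omega)\eta.$$
We need three facts. First, $D=(R-\omega X)-(r-\omega)X$ has mean zero. The triangle inequality in $L^2$ and the ordering $\omega\le r\le r^*$ give
$$\operatorname{Var}D\le\tau^2\le2\sigma^2,\qquad \Delta^2v\le\sigma^2.\tag{3}$$
Second, if $\bar X\ge b$ then $\tilde r=(r+\bar D/\bar X)^+$, so
$$\bar D/\bar X\le\tilde r-r\le|\bar D|/\bar X.\tag{4}$$
Third, rearranging the formula for a finite index gives
$$\hat x\,(U-r)=(\hat x+\kappa\eta)(\hat r-r)+\kappa w.\tag{5}$$

### 4.2 Sub-Gaussian Case: UCB-B1

UCB-B1 takes $\hat x=\bar X$ and $\hat r=\tilde r$, computed from all $s$ samples. For parameters $M_X,M_R,L$, its radii are
$$\epsilon=\tfrac23(M_R+\omega M_X)\,t+\sqrt{LVt},\qquad \eta=\tfrac23M_X\,t+\sqrt{Lvt}.\tag{6}$$

**Theorem 1 (Regret of UCB-B1).** Consider either of the following settings.

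1. **Bounded arms:** $|X_k|\le M_X$ and $|R_k|\le M_R$ almost surely, with $L=2$, $\kappa=1.4$ and $\alpha>2$.
2. **Jointly Gaussian arms:** $M_X=M_R=0$ and $L=\frac12$, with either $\kappa=1.4$ and $\alpha>4$, or $\kappa=3$ and $\alpha>2$.

Then, with $M_k=M_R+r_kM_X$,
$$Reg_{\pi^{\tt B1}}(B)\le\alpha\log\Big(\frac{2B}{\mu_*}\Big)\sum_{k:\Delta_k>0}\Big(\frac{21L\sigma_k^2}{d_k}+5M_k+7M_X\Delta_k\Big)+O(1).$$

*Proof.* See Appendix C. ∎

**Remark 1.** The coefficients in CES are $42\sigma_k^2/d_k+42M_k+21M_X\Delta_k$ for bounded arms and $11\sigma_k^2/d_k$ for Gaussian arms. Ours are no larger. There are two differences in tuning.

- The radius $\epsilon$ in (6) is the one analysed in Appendix C.1 of CES, up to an evident misprint there. Their main text omits the term $\omega M_X$. Without it the theorem is false (Proposition 3(c)).
- For Gaussian arms, CES allow $\kappa=1.4$ with any $\alpha>2$. This is false for $\alpha\le3$ (Proposition 3(b)). Theorem 1 gives two repairs, one keeping their algorithm and one keeping their range of $\alpha$. We leave the case $\kappa=1.4$, $3<\alpha\le4$ undecided.

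### 4.3 Heavy-Tailed Case: UCB-M1

UCB-M1 forms $m=\lfloor3.5\ell\rfloor+1$ consecutive blocks of $\lfloor s/m\rfloor$ samples each. If $s<m$, the blocks are empty and $U=\infty$. Otherwise, $\hat x$ is a median of the blocks' average costs and $\hat r$ is a median of their clipped ratios. The parameters are
$$\kappa=2\sqrt2,\qquad \epsilon=11\sqrt{Vt},\qquad \eta=11\sqrt{vt}.$$

**Theorem 2 (Regret of UCB-M1).** Under Assumption 1, for every $\alpha>2$,
$$Reg_{\pi^{\tt M1}}(B)\le\alpha\log\Big(\frac{2B}{\mu_*}\Big)\sum_{k:\Delta_k>0}\max\Big\{\frac{2^{14}\sigma_k^2}{d_k},\ 4d_k\Big\}+O(1).$$

*Proof.* See Appendix D. ∎

**Remark 2.** CES also assume $\mathbb E[(X_k^+)^{2+\gamma}]<\infty$, and state their bound as
$$\alpha\log\Big(\frac{2B}{\mu_*}\Big)\sum_{k:\Delta_k>0}\frac{C\sigma_k^2}{d_k}+O(1)\tag{7}$$
for an unspecified constant $C$.

- Theorem 2 gives (7) with $C=2^{14}$ whenever $d_k\le64\sigma_k$ for all $k$.
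- In general it gives (7) with $C=2^{14}+4\sum_k d_k\big/\sum_k(\sigma_k^2/d_k)$, the sums running over suboptimal arms. Dependence on the instance is unavoidable for any policy (Proposition 3(a)).
- If $\sigma_k=0$ for every suboptimal arm, then (7) fails, because UCB-M1 still pulls each arm enough to fill $m$ blocks.

## 5 Regret Lower Bounds: Necessity of the Corrections

**Proposition 3.** The following hold within the class of instances satisfying Assumption 1.

(a) Fix $\alpha$ and $C$. No policy that is given only $b$ and the covariance matrices has regret at most (7) on every instance.

(b) For $\kappa=1.4$, $L=\frac12$, $M_X=M_R=0$ and $2<\alpha\le3$, there is a jointly Gaussian instance on which UCB-B1 has regret at least a positive power of $B$.

(c) Suppose the term $\omega M_X$ is deleted from (6). Then for $\kappa=1.4$, $L=2$ and any $\alpha>2$, there is a bounded instance on which UCB-B1 has regret at least a positive power of $B$.

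*Proof.* See Appendix E. The upper bounds do not use this proposition. ∎

## 6 Conclusions

With finitely many arms, unbounded and negative costs can be handled by one concave potential. After that, the regret analysis is an ordinary count of suboptimal pulls, and finite variances suffice. We have not revisited the general lower bound of CES or their algorithms for unknown second-order moments.

## A Proof of Proposition 1

For $y\ge0$, define
$$g(y)=\sum_k\frac{\mathbb E(X_k-y)^+}{\mu_k},\qquad \Phi(y)=y+2\int_0^yg(u)\,du.$$
The function $g$ is continuous and nonincreasing, and $\int_0^\infty g=H/2$. Hence $\Phi$ is concave and $0\le\Phi(y)\le y+H$.

Let $y\ge H$. Since $y\,g(y)\le H/2$, we have $g(y)\le\frac12$. A concave function lies below its tangent at $y$, so for every arm $k$,
$$\Phi(y)-\mathbb E\,\Phi\big((y-X_k)^+\big)\ \ge\ \Phi'(y)\,\mathbb E\min\{X_k,y\}\ \ge\ (1+2g(y))(1-g(y))\,\mu_k\ \ge\ \mu_k.\tag{8}$$

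Put $Y_n=(B+H-S_n)^+$. On $\{N>n\}$ we have $Y_n\ge H$ and $Y_{n+1}=(Y_n-X)^+$, where $X$ is the next cost. Applying (8) conditionally on the past and telescoping,
$$\mathbb E\sum_{i=1}^{N\wedge n}\mu_{I_i}\le\Phi(Y_0)-\mathbb E\,\Phi(Y_{N\wedge n})\le B+2H.$$
Letting $n\to\infty$ gives the upper bound in (1). In particular, $\mathbb EN<\infty$.

Both $I_i$ and the event $\{N\ge i\}$ are determined before stage $i$. Since $\mathbb EN<\infty$, we may take expectations term by term. This gives $\mathbb ES_N=\sum_k\mu_k\mathbb ET_k(N)$ and
$$\mathbb E[\mathtt{REW}_\pi(B)]=\sum_kr_k\mu_k\,\mathbb ET_k(N)=r^*\,\mathbb ES_N-\sum_kd_k\,\mathbb ET_k(N).$$
The lower bound in (1) follows from $S_N>B$.

Thus $r^*\mathbb ES_N$ lies in $[r^*B,\ r^*(B+2H)]$ for every policy. The optimal expected reward lies in the same interval, since the last sum is nonnegative and vanishes when only an optimal arm is pulled. Subtracting gives (2). ∎

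## B Proof of Proposition 2

Consider the pulls of arm $k$ at stages $n+1\le N$ that $W_k$ does not count. At these pulls, $T_k(n)$ takes distinct integer values in $[0,A_k\alpha\log N]$. Hence, on every sample path,
$$T_k(N)\le A_k\alpha\log N+1+W_k.$$
For $B\ge2H$, Jensen's inequality and (1) give $\mathbb E\log N\le\log\mathbb EN\le\log(2B/\mu_*)$. Now apply (2). ∎

## C Proof of Theorem 1

For each arm, (6) gives $w=\frac23Mt+\tau\sqrt{Lt}\ge0$, where $M=M_R+rM_X$.

**Step 1: a suboptimal arm.** Let
$$A=\frac{21L\sigma^2}{d^2}+\frac{5M}{d}+\frac{7M_X}{\mu},$$
and suppose $s>A\ell$, so that $At\le1$. For $y,z\ge0$ and $u>0$, the AM–GM inequality gives
$$\sqrt{yt}+\tfrac23zt\le\frac u2\Big[1+t\Big(\frac y{u^2}+\frac{4z}{3u}\Big)\Big].$$
Apply this with $(y,z,u)=(Lv,M_X,\rho\mu)$ and with $(L\tau^2,M,d/3)$. By (3), the inner parenthesis is at most
$$20.9\,L\sigma^2/d^2+6.1\,M_X/\mu\qquad\text{and}\qquad18\,L\sigma^2/d^2+4M/d,$$
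respectively. Both are at most $0.996A$. Since $\kappa\le3$, we get
$$\eta\le0.998\,\rho\mu,\qquad \kappa w\le0.998\,\Delta\mu.$$

By (5) and continuity, there is $\delta>0$, independent of $n$ and $s$, with the following property. If $\bar X$ and $\bar R$ are within $\delta$ of their means, then the test is passed and $U<r^*-\delta$.

Call $s$ *atypical* if one of the two averages is further than $\delta$ from its mean. By Hoeffding's inequality or the Gaussian tail bound, the expected number of atypical $s$ is finite. The arm is pulled at most once while it has exactly $s$ samples. Therefore
$$W_k\le\#\{\text{atypical }s\}+\#\{n:U^*(n)<r^*-\delta\},\tag{9}$$
where $U^*(n)$ is the index of a fixed optimal arm after stage $n$.

**Step 2: the optimal arm.** Set $(a,\zeta)=(1,\frac{49}{64})$ if $\kappa=1.4$, and $(a,\zeta)=(\frac32,\frac23)$ if $\kappa=3$. In both cases,
$$a\rho<1-\zeta,\qquad 1+\kappa\rho/\zeta\le\kappa/a.$$
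We claim that, for some $\delta'>0$ independent of $n$ and $s$, the inequality $U<r-\delta$ implies
$$\mu-\bar X>a\eta+\delta'\qquad\text{or}\qquad-\bar D>aw+\delta'.\tag{10}$$
Since $U$ is finite, the test is passed. There are two cases.

- If $\bar X<\zeta\mu$, then $\eta<\rho\mu$. Hence $\mu-\bar X>a\eta+(1-\zeta-a\rho)\mu$.
- If $\bar X\ge\zeta\mu$, then $\bar X\ge b$ and $\eta<\rho\bar X/\zeta$, so $\bar X+\kappa\eta\le\kappa\bar X/a$. Identity (5) forces $\hat r<r$. Then (5) and (4) give $-\delta\zeta\mu>\bar X(U-r)\ge(\kappa/a)(\bar D+aw)$.

This proves the claim.

**Step 3: summation.** Let $\bar Z$ be the average of $s$ i.i.d. centred variables with variance at most $u^2$.

If these variables are bounded above by $z$, Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) gives
$$\mathbb P\big(\bar Z>u\sqrt{2t}+zt/3\big)\le e^{-st}=n^{-\alpha}.$$
For bounded arms, $\mu-X\le2M_X$ and $-D\le M$. So each event in (10) has probability at most $n^{-\alpha}$. Summing over $s\le n$ gives $\mathbb P(U^*(n)<r^*-\delta)\le2n^{1-\alpha}$.

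If the variables are Gaussian, then
$$\mathbb P\big(\bar Z>au\sqrt{t/2}+\delta'\big)\le n^{-a^2\alpha/4}\,e^{-s\delta'^2/(2u^2)},$$
and the probability is zero when $u=0$. Summing over $s$ gives $\mathbb P(U^*(n)<r^*-\delta)=O(n^{-a^2\alpha/4})$. Both Gaussian tunings have $a^2\alpha>4$.

In all cases the probabilities are summable in $n$. By (9), $\mathbb EW_k<\infty$, and Proposition 2 applies. ∎

## D Proof of Theorem 2

Here $w=11\tau\sqrt t$. Fix $n$ with $\ell\ge10$, so that $3.5\ell\le m\le3.6\ell$.

**Step 1: most blocks are good.** Fix an arm and $s\ge m$. Call a block *good* if its averages satisfy
$$|\bar X-\mu|\le\eta\qquad\text{and}\qquad|\bar D|\le0.9\,w.$$
Each block has at least $s/(2m)\ge1/(7.2t)$ samples. By Chebyshev's inequality and (3), it is bad with probability at most
$$\frac{7.2}{121}\Big(1+\frac1{0.81}\Big)<\frac9{64}.$$
The blocks are independent. A union bound over sets of blocks shows that at least half are bad with probability at most
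$$2^m(9/64)^{m/2}=(3/4)^m\le n^{-\alpha},$$
where we used $3.5\log(4/3)>1$.

Let $E_n$ be the event that more than half of the blocks are good, for every arm and every $s$ with $m\le s\le n$. Then $\mathbb P(E_n^c)\le Kn^{1-\alpha}$.

**Step 2: on $E_n$, every finite index is accurate.** A median lies in any interval that contains more than half of the values, so $|\hat x-\mu|\le\eta$. If the test is passed, then $\eta<\rho(\mu+\eta)$, that is, $\eta<0.28\mu$.

Every good block then has $\bar X\ge0.72\mu\ge b$. By (4), its clipped ratio is within $1.25\,w/\mu$ of $r$, and hence so is the median $\hat r$.

Moreover $\hat x\ge0.72\mu$ and $\hat x+\kappa\eta\le2.1\mu$. The first term on the right of (5) is therefore at most $2.625\,w$ in absolute value, while the second is $2\sqrt2\,w$. It follows that
$$r\le U\le r+8w/\mu.\tag{11}$$
In particular, on $E_n$ the index of an optimal arm is at least $r^*$, whether or not it is finite.

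**Step 3: on $E_n$, there is no excess pull.** For a suboptimal arm, let $A=\max\{2^{14}\sigma^2/d^2,\ 4\}$, and suppose that its sample size satisfies $s>A\ell$. Then $s\ge m$ and $\sigma\sqrt t\le\Delta\mu/128$. By (3),
$$\eta\le\frac{11}{128}\,\mu<0.1\mu,\qquad \frac{8w}\mu\le\frac{88\sqrt2}{128}\,\Delta<\Delta.$$
On $E_n$, the first inequality gives $\hat x\ge0.9\mu$, so the test is passed. The second, together with (11), gives $U<r^*$. So the arm is not pulled at stage $n+1$.

Fewer than $e^5$ values of $n$ have $\ell<10$. Thus
$$\mathbb EW_k\le e^5+K\sum_{n\ge1}n^{1-\alpha}<\infty,$$
and Proposition 2 applies. ∎

## E Proof of Proposition 3

**(a)** We use the change-of-measure argument of Lai and Robbins (1985). Let all costs equal $1$, so $N=\lfloor B\rfloor+1$. Arm 1 always pays $1$. For $0<p<\frac12$, arm 2 pays $2\,\mathrm{Ber}(p)$ in instance $P$ and $2\,\mathrm{Ber}(1-p)$ in instance $Q$. The covariance matrices agree, and the KL divergence between the two laws of arm 2 is $J=(1-2p)\log\frac{1-p}p$.

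The Bretagnolle–Huber inequality and the chain rule (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1) give
$$P\big(T_2(N)>N/2\big)+Q\big(T_2(N)\le N/2\big)\ge\tfrac12\exp\big(-J\,\mathbb E_PT_2(N)\big).$$
If (7) bounds the regret on both instances, Markov's inequality makes the left side $O(\log N/N)$. The regret under $P$ equals $(1-2p)\mathbb E_PT_2(N)$, so it is at least
$$(1-o(1))\,\frac{\log B}{\log\frac{1-p}p}.$$
But the coefficient of $\log B$ in (7) is $4\alpha Cp(1-p)/(1-2p)$, which is smaller when $p$ is small.

**A common argument for (b) and (c).** Arm 1 is optimal. Arm 2 has constant cost $1$ and constant reward $r_2$, so its index is always at least $r_2$. Let $n=\lfloor B/2\rfloor$.

In each case we choose $s=O(\log n)$ and an event $F$, determined by the first $s$ samples of arm 1, with two properties:

- $\mathbb P(F)\ge n^{-c}$ for some $c<1$ and all large $n$.
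- On $F$, the index computed from these $s$ samples is below $r_2$ at every stage up to $n$.

On $F$, arm 1 is then pulled at most $s$ times in the first $n$ stages. The budget lasts through these stages unless the absolute values of those $s$ costs sum to more than $B/2$, which has probability $O(s^2/B^2)$. Hence $\mathbb ET_2(N)\ge(1-o(1))\,n^{1-c}$, and (2) gives the conclusion.

**(b)** Let $X_1\sim\mathcal N(1,1)$, $R_1=1$ and $r_2=0.999$. (CES permit singular covariance matrices.) Take $s=\lceil12.5\,\alpha\log n\rceil$. Then $\omega=\epsilon=0$ and $\eta\le0.2$ at all stages up to $n$.

On $F=\{\bar X\ge1.23\}$, the test is passed and
$$U\le\frac1{1.23}+\frac{0.28}{1.23^2}<0.999.$$
Finally, $\mathbb P(F)=\exp\big(-(1+o(1))\,0.23^2s/2\big)\ge n^{-0.992}$ for $\alpha\le3$ and large $n$.

**(c)** Fix a large $q$. Let $\xi$ be uniform on $\{0,2\}$, and let $\chi\sim\mathrm{Ber}(q^{-4})$ be independent of $\xi$. Set
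$$X_1=\xi+q\chi,\quad R_1=\xi,\quad r_2=1-q^{-1/2},\quad M_X=q+2,\quad M_R=2.$$
Then $r_1=1/(1+q^{-3})$, $1-q^{-2}\le\omega_1\le r_1$, and $V_1\le q^{-2}$. Take $s=\lceil10q\alpha\log n\rceil$. With $\omega M_X$ deleted from (6), we have $\epsilon\le1/q$ and $\eta<0.1$ at all stages up to $n$.

Let $F$ be the event that $\bar\xi\in[\frac12,\frac32]$ and that the first $\lceil4sq^{-3/2}\rceil$ copies of $\chi$ equal $1$. On $F$ we have $\bar X\ge\bar\xi+4q^{-1/2}$. So the test is passed, and $\hat r\le1-2q^{-1/2}\le\omega_1$. Hence
$$U\le\hat r+2.8/q<r_2.$$
Finally, $\mathbb P(F)=n^{-160\alpha q^{-1/2}\log q+o(1)}$, which is at least $n^{-1/2}$ for large $n$ if $q$ is large enough. ∎
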